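# Minimal-sample experiment design for controllable continuous-time linear systems using arbitrary linearly independent filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time linear system with $n$ states and $m$ inputs can be identified from noise-free filtered input-state data of rank $n+m$. Wang, Baldi and van Waarde proposed an online input design to reach this rank with $n+m$ filtered samples, assuming filters of a product form and a non-pathological sampling time. This paper removes both assumptions. For a controllable system, the rank is attainable if and only if the filters span a space of dimension at least $n+m$. In that case one online procedure, which observes the state on an initial time interval, attains it for every controllable system and every initial state. The input is piecewise constant and arbitrarily small, and it switches at most $n+m$ times. Some filters require this many switches. A second design observes only the filtered data. It needs known bounds on the system and the initial state, and $n+m$ combinations of the filters that end at different times. A third design observes nothing and succeeds with probability one for each controllable system and initial state. It uses $n+m$ random steps for piecewise analytic filters, or $n+m$ random sinusoids for general filters. We also show that the earlier theorem needs an additional spectral hypothesis.

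## 1 Introduction

Data-driven modeling and control require informative data, and experiment design asks which inputs produce them. In discrete time, Willems et al.'s fundamental lemma [2] gives a condition on the input that works for all controllable systems, and this condition is also necessary [5]. Shorter experiments are possible when the input is chosen online [3,4,6]. In particular, $n+m$ input-state samples suffice [3].

Continuous-time versions of the lemma are available [7,8], but the derivatives of measured signals are usually not. A classical remedy is to integrate the signals against filter functions [9,10]. Wang, Baldi and van Waarde [1] formulated experiment design for such filtered data, with the minimum number $n+m$ of samples. Their problem allows general piecewise continuously differentiable filters. Their solution, [1, Theorem 1], requires every filter to repeat one nonnegative window, up to scaling, on a uniform grid. It also requires the grid spacing to be non-pathological for the unknown system.

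Other recent work treats different kinds of data. Possieri [11] uses specific filters, persistently exciting inputs and a condition on the sampling time. Yang and Lee [12] use samples of derivatives of single-input single-output trajectories. Wakaiki [13] and Engeln et al. [14] replace data matrices by integral operators. Boullé et al. [15] prove zero-one laws for analytic systems, according to which recovery succeeds either for almost every Gaussian input or for none. To our knowledge, none of these results determines which prescribed families of $n+m$ filters admit an informative experiment.

We therefore consider two problems:

1. Characterize the filters for which some input gives informative filtered data.
2. For all such filters, construct the input without knowing the system.

Proposition 2 solves the first problem for controllable systems: the filters must span a space of dimension at least $n+m$, and nothing else is needed. Theorem 1, the main result, solves the second problem under this necessary condition alone. Theorems 2 and 3 reduce the measurements that the design uses. The table compares the designs for a controllable system and $n+m$ linearly independent filters.

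| Result | Further condition on the filters | Further condition on the system | Observed by the design | Success |
|---|---|---|---|---|
| [1, Theorem 1] | product form | non-pathological sampling, and (7) below | state samples | always |
| Theorem 1 | none | none | state on an initial interval | always |
| Theorem 2 | distinct end times | known bounds on $A,B,x_0$ | filtered data | always |
| Theorem 3(a), steps | piecewise analytic | none | nothing | almost surely |
| Theorem 3(b), sinusoids | none | none | nothing | almost surely |

Condition (7) is absent from [1]. Proposition 1 shows that without it every input that switches on the grid can fail, so our inputs are allowed to switch at other times. Proposition 3 shows that $n+m$ switches can be necessary. It also shows that, with $n+m$ filters, no fixed input serves all controllable systems and initial states. Corollary 1 extends the sinusoidal design to input-output data and sufficiently smooth filters that vanish at the endpoints. All results concern noise-free data.

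We take the framework from [1], and the idea of gaining one unit of rank per step by means of a left kernel vector from [3]. The new ingredient is to order the filter space by the times at which its elements end, and to place one switch shortly before each such time.

Section 2 introduces this ordering, and Section 3 states the problems. Section 4 determines the attainable rank, and Section 5 presents the designs. Section 6 contains an example, and Section 7 concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ for the $L^1$ norm, and $Y^\dagger$ for the pseudo-inverse of $Y$. The standard basis vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, and $\operatorname{col}$ denotes vertical stacking. The function $\mathbf 1_s$ equals $1$ for $t\ge s$ and $0$ otherwise. Inputs are bounded, piecewise continuous and right-continuous on $[0,\mathcal T)$. A *switch* is a discontinuity in $(0,\mathcal T)$. Throughout, $N:=n+m$.

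## 2 Filter functions and their end times

Let $g_1,\dots,g_M:[0,\mathcal T)\to\mathbb R$ be integrable. As in [1], the filtered data of a bounded signal $w$ are

$$
w^{\rm f}_\ell:=\int_0^{\mathcal T}g_\ell(t)w(t)\,dt,\qquad \ell=1,\dots,M. \tag{1}
$$

Let $\mathcal G$ be the span of the filters in $L^1$, and let $r:=\dim\mathcal G$. The *end time* $\tau(h)\in(0,\mathcal T]$ of a nonzero $h\in L^1$ is the smallest $t$ such that $h=0$ almost everywhere on $[t,\mathcal T)$.

**Lemma 1.** *The space $\mathcal G$ has a basis $h_1,\dots,h_r$ whose end times satisfy $\tau_1\le\dots\le\tau_r$ and*

$$
\tau(c_1h_1+\dots+c_kh_k)=\tau_k\quad\text{whenever }c_k\ne0. \tag{2}
$$

*Proof.* The subspaces $\mathcal G_t:=\{h\in\mathcal G: h=0\text{ a.e. on }[t,\mathcal T)\}$ increase with $t$, so only finitely many of them are distinct. Choose a basis such that each $\mathcal G_t$ is spanned by an initial segment of it. The function in (2) then lies in $\mathcal G_t$ if and only if $k\le\dim\mathcal G_t$. This gives both claims. ∎

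We fix such a basis. The filters are called *piecewise analytic* if there are $0=t_0<\dots<t_q=\mathcal T$ such that all of them are real analytic on every $(t_{j-1},t_j)$. By the identity theorem, each $\tau_k$ then equals some $t_j$, and we put $I_k:=(t_{j-1},t_j)$ for that $j$.

**Example 1** (Filter families).

i) The filters in [1, Theorem 1] have $\mathcal T=NT$ and the product form

$$
g_\ell(t+jT)=g(t)f_\ell(jT),\qquad t\in[0,T),\quad j=0,\dots,N-1. \tag{3}
$$

Here $g\ge0$ is continuously differentiable with positive integral, and $\bar F:=[f_\ell(jT)]_{j,\ell}$ has rank $N$. Hence $\mathcal G$ is spanned by the $N$ shifts of $g$ to the windows $[jT,(j+1)T)$, and $\tau_1<\dots<\tau_N$. The four families in [1, Example 1] are also piecewise analytic.

ii) Let $f$ be the impulse response of a nonzero strictly proper rational filter of any order. Sampling its output at arbitrary times $0<\tau_1<\dots<\tau_M\le\mathcal T$ corresponds to $g_\ell(t)=f(\tau_\ell-t)$ for $t<\tau_\ell$ and $g_\ell(t)=0$ afterwards. These filters are piecewise analytic and have distinct end times. In general they violate (3).

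iii) The first $M$ Legendre polynomials on $[0,\mathcal T)$ are analytic, and every nonzero combination of them ends at $\mathcal T$.

## 3 Problem formulation

Consider the system

$$
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0, \tag{4}
$$

with unknown $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, where $n,m\ge1$. Put $z:=\operatorname{col}(x,u)$ and $Z(u):=[z^{\rm f}_1\ \cdots\ z^{\rm f}_M]$. Let $X^{\rm df}$ be the matrix with columns $\int_0^{\mathcal T}g_\ell\,\dot x\,dt$. For the piecewise continuously differentiable filters of [1], integration by parts gives $X^{\rm df}$ without measuring $\dot x$. Filtering (4) yields

$$
X^{\rm df}=[A\ \ B]\,Z(u). \tag{5}
$$

The data therefore determine $[A\ \ B]=X^{\rm df}Z(u)^\dagger$ as soon as

$$
\operatorname{rank}Z(u)=n+m. \tag{6}
$$

**Problem 1.** Let $(A,B)$ be controllable. Find necessary and sufficient conditions on the filters for the existence of an input that achieves (6).

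**Problem 2.** Under these conditions, design the input without knowledge of $(A,B)$ so that (6) holds for every controllable pair and every $x_0$.

Problem 2 is [1, Problem 2] for general filters. Since $\operatorname{rank}Z(u)\le r\le M$, condition (6) requires $r\ge n+m$. The case $M=r=n+m$ has the fewest possible filtered samples.

## 4 Rank condition for filtered data

### 4.1 Inputs that switch on a uniform grid

Theorem 1 of [1] assumes controllability, filters as in Example 1(i), and *non-pathological sampling*: no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi i/T$. It asserts (6) for an input that is constant on each window and makes the sampled data matrix $\bar D:=[z(0)\ \cdots\ z((N-1)T)]$ nonsingular.

The proof uses a factorization $Z(u)=\bar C\bar D\bar F$ [1, Eq. (32)]. The matrix $\bar C$ is block triangular, with diagonal blocks $\int_0^Tg(t)e^{At}dt$ and $I\int_0^Tg(t)\,dt$. It is thus nonsingular if and only if

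$$
\hat g(\lambda):=\int_0^Tg(t)e^{\lambda t}dt\ne0\quad\text{for every eigenvalue }\lambda\text{ of }A. \tag{7}
$$

In [1, Lemma 3], this is deduced from $g(t)e^{\lambda t}\ge0$, which is valid only for real $\lambda$. For complex eigenvalues the conclusion can fail, even for the first filter in [1, Example 1].

**Proposition 1.** *Let $n=2$, $m=1$ and $\mathcal T=3T$. Let $g_1,g_2,g_3$ be the shifts of $g(t)=t^2(T-t)^2$ to the three windows. There is $\omega\in(3\pi/T,4\pi/T)$ such that*

$$
A=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\\omega\end{bmatrix} \tag{8}
$$

*is controllable and $T$ is non-pathological, but $\operatorname{rank}Z(u)\le1$ for every $x_0$ and every input that is constant on each window.*

*Proof.* With $a:=\omega T/2$, integration by parts gives

$$
\hat g(i\omega)=16\,\omega^{-5}e^{ia}\big[(3-a^2)\sin a-3a\cos a\big].
$$

The bracket equals $9\pi^2/4-3>0$ at $a=3\pi/2$ and $-6\pi$ at $a=2\pi$. Hence $\hat g(i\omega)=0$ for some $\omega T\in(3\pi,4\pi)$. The pair (8) is controllable. Its eigenvalues differ by $2i\omega$ and $2\omega T\in(6\pi,8\pi)$, so $T$ is non-pathological.

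Put $\eta:=x_1-u-ix_2$. While $u$ is constant, $\dot\eta=i\omega\eta$. Therefore $\eta^{\rm f}_\ell=\hat g(i\omega)\,\eta((\ell-1)T)=0$ for each $\ell$. Taking real and imaginary parts shows that every column of $Z(u)$ is a multiple of $\operatorname{col}(1,0,1)$. ∎

**Remark 1.** By the factorization, the conclusion of [1, Theorem 1] holds under its hypotheses exactly when (7) holds. The low-pass and Laguerre filters of [1] are not affected. Their windows are exponential, so each zero of $\hat g$ has imaginary part $2\pi k/T$ with $k\in\mathbb Z\setminus\{0\}$. Non-pathological sampling excludes such eigenvalues of a real matrix.

### 4.2 Rank gained by one switch

Define

$$
\mathcal A:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad E:=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad z_0:=\begin{bmatrix}x_0\\0\end{bmatrix}.
$$

The input $u=\sum_jv_j\mathbf 1_{s_j}$ produces the trajectory

$$
z(t)=e^{\mathcal At}z_0+\sum_{j:\,s_j\le t}e^{\mathcal A(t-s_j)}Ev_j. \tag{9}
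$$

For $k\le r$, let

$$
Z_k(u):=\int_0^{\mathcal T}z(t)\,[h_1(t)\ \cdots\ h_k(t)]\,dt,\qquad \rho_k:=\max_u\operatorname{rank}Z_k(u),
$$

with $\rho_0:=0$. The maximum is over all inputs, for fixed $(A,B,x_0)$. The matrices $Z_r(u)$ and $Z(u)$ have the same image. Thus $\rho_r$ is the best rank available to an experimenter who knows the system.

Let $\Phi_k(w)$ be the matrix $Z_k(w)$ for $x_0=0$. By linearity,

$$
Z_k(u+w)=Z_k(u)+\Phi_k(w). \tag{10}
$$

Put $\mathcal U:=\{p\in\mathbb R^N:p^\top\mathcal A^jE=0\text{ for all }j\ge0\}$. Since $\mathcal A^{j+1}E=\operatorname{col}(A^jB,0)$, this space consists of the vectors $\operatorname{col}(\xi,0)$ with $\xi$ orthogonal to the reachable subspace. Consequently:

- $\mathcal U=\{0\}$ if and only if $(A,B)$ is controllable;
- $p^\top\Phi_k(w)=0$ for all $p\in\mathcal U$ and all $w$.

For $c\in\mathbb R^k$ and $h=\sum_jc_jh_j$, equation (9) gives

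$$
p^\top\Phi_k(v\mathbf 1_s)\,c=\phi_{p,h}(s)\,v,\qquad \phi_{p,h}(s):=\int_s^{\mathcal T}h(t)\,p^\top e^{\mathcal A(t-s)}E\,dt. \tag{11}
$$

We need two lemmas. The first locates a time at which a switch has a nonzero effect. It is a quantitative form of an elementary case of Titchmarsh's convolution theorem [16].

**Lemma 2.** *Let $h\in L^1$ be nonzero with end time $\tau$, and let $\nu\ge0$ be an integer. Let $\kappa$ be smooth on $[0,\mathcal T]$, with $\kappa^{(j)}(0)=0$ for $j<\nu$, $\kappa^{(\nu)}(0)=1$ and $|\kappa^{(\nu+1)}|\le K$. Let $0<\delta\le\tau$ satisfy $K\delta\le1/2$. Let $s^*$ maximize $|\psi|$ on $[\tau-\delta,\tau]$, where*

$$
\psi(s):=\int_s^\tau\frac{(t-s)^\nu}{\nu!}\,h(t)\,dt. \tag{12}
$$

*Then $s^*<\tau$ and*

$$
\Big|\int_{s^*}^\tau\kappa(t-s^*)h(t)\,dt\Big|\ge\tfrac12|\psi(s^*)|>0. \tag{13}
$$

*In particular, if $p\notin\mathcal U$, then $\phi_{p,h}$ does not vanish identically on any interval $(a,\tau)$ with $0\le a<\tau$.*

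*Proof.* We have $\psi^{(\nu+1)}=(-1)^{\nu+1}h$ almost everywhere. By the definition of $\tau$, the function $\psi$ is therefore not identically zero on $[\tau-\delta,\tau]$. Hence $\psi(s^*)\ne0$, and $s^*<\tau$ because $\psi(\tau)=0$.

Taylor's formula reads

$$
\kappa(t)=\frac{t^\nu}{\nu!}+\int_0^t\frac{(t-y)^\nu}{\nu!}\kappa^{(\nu+1)}(y)\,dy.
$$

Substituting it and exchanging the order of integration, we obtain

$$
\int_s^\tau\kappa(t-s)h(t)\,dt=\psi(s)+\int_0^{\tau-s}\kappa^{(\nu+1)}(y)\,\psi(s+y)\,dy.
$$

At $s=s^*$, the last term has modulus at most $K\delta|\psi(s^*)|$. This proves (13).

For the final claim, let $\nu$ be the least integer with $p^\top\mathcal A^\nu E\ne0$, and choose $v$ with $p^\top\mathcal A^\nu Ev=1$. Apply (13) to $\kappa(t)=p^\top e^{\mathcal At}Ev$, with $\delta<\tau-a$ sufficiently small. ∎

A *defect pair of $u$ at stage $k$* is a pair $(p,c)\in\mathbb R^N\times\mathbb R^k$ such that

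$$
p^\top Z_k(u)=0,\qquad p\notin\mathcal U,\qquad Z_k(u)c=0,\qquad c_k=1. \tag{14}
$$

The second lemma turns such a pair into a gain of rank. Its determinant expansion is a standard device for spaces of matrices of bounded rank [17].

**Lemma 3.** *Let $1\le k\le r$ and $\operatorname{rank}Z_{k-1}(u)=\rho_{k-1}$.*

*(a) If $u$ has no defect pair at stage $k$, then $\operatorname{rank}Z_k(u)=\rho_k$.*

*(b) If $(p,c)$ is a defect pair and $p^\top\Phi_k(w)c\ne0$, then $\operatorname{rank}Z_k(u+\alpha w)=\rho_k=\rho_{k-1}+1$ for all but finitely many $\alpha\in\mathbb R$.*

*Proof.* One column adds at most one to the rank, so $\rho_{k-1}\le\rho_k\le\rho_{k-1}+1$.

(a) If no $c$ as in (14) exists, the last column of $Z_k(u)$ is outside the span of the others. The rank is then $\rho_{k-1}+1$, which is maximal. If no $p$ as in (14) exists, the left kernel of $Z_k(u)$ lies in $\mathcal U$. By (10), it then lies in the left kernel of $Z_k(u')$ for every input $u'$. Again the rank is maximal.

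(b) The existence of $c$ gives $\operatorname{rank}Z_k(u)=\rho_{k-1}$. Choose $P,Q$ such that $PZ_k(u)Q$ is the identity of size $\rho_{k-1}$; these matrices are empty if $\rho_{k-1}=0$. With $\Delta:=\Phi_k(w)$,

$$
\begin{bmatrix}P\\p^\top\end{bmatrix}Z_k(u+\alpha w)\,[Q\ \ c]=\begin{bmatrix}I+\alpha P\Delta Q&\alpha P\Delta c\\\alpha p^\top\Delta Q&\alpha p^\top\Delta c\end{bmatrix}.
$$

The determinant is a polynomial of the form $\alpha\,p^\top\Delta c+O(\alpha^2)$, so it has finitely many zeros. For every other $\alpha$, the rank is at least $\rho_{k-1}+1$. ∎

We can now solve Problem 1.

**Proposition 2.** *Let $(A,B)$ be controllable and let $x_0$ be arbitrary. Then $\rho_k=\min\{k,n+m\}$ for all $k\le r$. In particular, some input achieves (6) if and only if $r\ge n+m$.*

*Proof.* Let $k\le\min\{r,N\}$, and suppose inductively that $\operatorname{rank}Z_{k-1}(u)=k-1$ for some $u$. If $Z_k(u)$ has rank $k$, then $\rho_k=k$. Otherwise its rank is $k-1<N$, and a defect pair $(p,c)$ exists because $\mathcal U=\{0\}$. Lemma 2 and (11) provide $w=v\mathbf 1_s$ with $p^\top\Phi_k(w)c\ne0$. Lemma 3(b) gives $\rho_k=k$. For $k>N$, we have $N=\rho_N\le\rho_k\le N$. ∎

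## 5 Experiment design

### 5.1 Online design without prior knowledge

The switches in the preceding proof depend on the system. However, the first $m$ of them can be chosen from the filters alone, and the response to these reveals everything needed to choose the others. Let $r\ge N$ and $\epsilon>0$.

**Procedure 1.**

1. Choose $0<s_1<\dots<s_m$ with $s_k<\tau_k$ such that $G:=\big[\int_{s_i}^{\mathcal T}h_j\,dt\big]_{i,j=1}^m$ is nonsingular. Choose $\theta\in(s_m,\tau_m)$. On $[0,\theta]$, apply $u_m:=(\epsilon/N)\sum_{i=1}^me_i\mathbf 1_{s_i}$.

2. At time $\theta$, with $\bar z(t):=\int_0^tz(s)\,ds$, compute
$$
Y:=\int_0^\theta\bar z\bar z^\top dt,\qquad X:=\int_0^\theta(x-x_0)\bar z^\top dt,\qquad \hat{\mathcal A}:=\begin{bmatrix}XY^\dagger\\0\end{bmatrix}.
$$

3. For $k=m+1,\dots,r$, evaluate (9) and (14) with $\hat{\mathcal A}$ in place of $\mathcal A$.
   - If $u_{k-1}$ has no defect pair at stage $k$, put $u_k:=u_{k-1}$.
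   - Otherwise put $u_k:=u_{k-1}+v_k\mathbf 1_{s_k}$, with $s_k\in(\theta,\tau_k)$ and $\|v_k\|\le\epsilon/N$ chosen so that $\operatorname{rank}Z_k(u_k)>\operatorname{rank}Z_k(u_{k-1})$.

4. Apply $u_r$ on $(\theta,\mathcal T)$.

**Theorem 1.** *Let the integrable filters $g_1,\dots,g_M$ span a space of dimension $r\ge n+m$, and let $\epsilon>0$. For every $(A,B)$ and every $x_0$, Procedure 1 can be carried out using only the filters and the trajectory on $[0,\theta]$. Its input $u$ is piecewise constant, has at most $n+m$ switches, and satisfies $\|u(t)\|\le\epsilon$ for all $t$. Moreover,*

$$
\operatorname{rank}Z(u)=\max_{u'}\operatorname{rank}Z(u').
$$

*In particular, (6) holds whenever $(A,B)$ is controllable.*

*Proof.* We first show that step 1 is feasible. Put $s_0:=0$, and suppose that $s_1,\dots,s_{k-1}$ make the leading minor of $G$ of order $k-1$ nonzero. The minor of order zero is $1$. Expanded along its last row, the leading minor of order $k$ equals $\int_{s_k}^{\mathcal T}h\,dt$, where $h=\sum_{j\le k}c_jh_j$ and $c_k$ is the preceding minor. By (2), $h$ has end time $\tau_k>s_{k-1}$. The integral is therefore nonzero for some $s_k\in(s_{k-1},\tau_k)$.

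The last $m$ rows of $Z_m(u_m)$ equal $(\epsilon/N)G$. Hence

$$
\operatorname{rank}Z_m(u_m)=m=\rho_m. \tag{15}
$$

Next we show that the evaluations in step 3 are exact. Let $\mathcal S:=\operatorname{span}\{z(t):0\le t<\theta\}$. This space contains $z(0)=z_0$. It contains the jumps $z(s_i)-z(s_i^-)=(\epsilon/N)Ee_i$, and hence $\operatorname{im}E$. The right derivative of $z$ equals $\mathcal Az(t)$ and lies in $\mathcal S$, so $\mathcal S$ is $\mathcal A$-invariant.

A vector is in $\ker Y$ if and only if it is orthogonal to $\bar z$ on $[0,\theta]$. By right-continuity of $z$, this means that it is orthogonal to $\mathcal S$. Thus $YY^\dagger$ is the orthogonal projection onto $\mathcal S$. Integrating (4) gives $x-x_0=[A\ \ B]\bar z$, so $\hat{\mathcal A}=\mathcal AYY^\dagger$. It follows that

$$
\hat{\mathcal A}^jz_0=\mathcal A^jz_0,\qquad \hat{\mathcal A}^jE=\mathcal A^jE\qquad\text{for all }j\ge0.
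$$

Replacing $\mathcal A$ by $\hat{\mathcal A}$ therefore changes neither (9) nor $\mathcal U$.

We now prove $\operatorname{rank}Z_k(u_k)=\rho_k$ by induction, starting from (15). If there is no defect pair, Lemma 3(a) applies. If $(p,c)$ is a defect pair, then $h=\sum_jc_jh_j$ has end time $\tau_k>\theta$ by (2). Lemma 2 gives $s_k\in(\theta,\tau_k)$ and $v$ with $\phi_{p,h}(s_k)v\ne0$. By (11) and Lemma 3(b), $v_k=\alpha v$ is an admissible choice for all sufficiently small $\alpha>0$, and $\rho_k=\rho_{k-1}+1$. Every admissible choice then yields rank $\rho_k$.

A step is added only when $\rho_k=\rho_{k-1}+1$. Together with (15), this shows that $u_r$ consists of at most $\rho_r\le N$ steps, each of norm at most $\epsilon/N$. Finally, $u_r=u_m$ on $[0,\theta]$, so $u_r$ is the input actually applied. It attains the rank $\rho_r$, which equals $n+m$ for controllable systems by Proposition 2. ∎

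Theorem 1 solves Problem 2. It should not be read as a bound on all the measurements taken: for a controllable system, step 2 already recovers $[A\ \ B]$ from auxiliary integrals. The next two designs use no auxiliary measurements.

### 5.2 Online design from the filtered data alone

Suppose that $\mathcal G$ contains functions with $N$ distinct end times. This covers every family allowed in [1, Theorem 1], as well as Example 1(ii) with $M\ge N$. In this subsection, $h_1,\dots,h_N$ denote such functions, with end times $0=:\tau_0<\tau_1<\dots<\tau_N$. The vectors

$$
\zeta_k:=\int_0^{\tau_k}h_kz\,dt,\qquad \mathcal A\zeta_k=\operatorname{col}\Big(\int_0^{\tau_k}h_k\dot x\,dt,\ 0\Big) \tag{16}
$$

are fixed linear combinations of the filtered data in (5). They are available at time $\tau_k$. Let $L$ and $R$ be known constants with

$$
\|[A\ \ B]\|\le L,\qquad\|x_0\|\le R. \tag{17}
$$

No relation between $L$ and the end times is required.

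**Procedure 2.** Start with the zero input. At time $\tau_{k-1}$, for $k=1,\dots,N$, put $\mathcal S_k:=\operatorname{span}\{\zeta_j:j<k\}$ and do the following.

1. Find the least $\nu\ge0$ with $\operatorname{im}\mathcal A^\nu E\not\subseteq\mathcal S_k$. Choose $p\perp\mathcal S_k$ and $v$ with $p^\top\mathcal A^\nu Ev=1$.

2. Put $K:=\|p\|\|v\|L^{\nu+1}e^{L\mathcal T}$, and choose $0<\delta<\tau_k-\tau_{k-1}$ with $K\delta\le1/2$. Let $s_k$ maximize $|\psi|$ on $[\tau_k-\delta,\tau_k]$, where $\psi$ is given by (12) with $h=h_k$.

3. Add $v_k\mathbf 1_{s_k}$ to the input, where $v_k:=\alpha v$ and
$$
\alpha>\frac{2\beta}{|\psi(s_k)|},\qquad \beta:=\|p\|\,\|h_k\|_1\,e^{L\mathcal T}\Big(R+\sum_{j<k}\|v_j\|\Big).
$$

**Theorem 2.** *Let $(A,B)$ be controllable, let (17) hold with known $L$ and $R$, and let $\mathcal G$ contain functions with $n+m$ distinct end times. Then the only measurements needed at stage $k$ of Procedure 2 are the data (16) with indices below $k$. The resulting input has $n+m$ switches and achieves (6).*

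*Proof.* Since $\dim\mathcal S_k<N$ and $\mathcal U=\{0\}$, the index $\nu$ exists. By (16), the action of $\mathcal A$ on $\mathcal S_k$ is known. Starting from $E$, one can therefore compute $\mathcal A^{j+1}E$ as long as $\operatorname{im}\mathcal A^jE\subseteq\mathcal S_k$. This determines $\nu$ and $\mathcal A^\nu E$, so the stage can be carried out.

The function $\kappa(t):=p^\top e^{\mathcal At}Ev$ satisfies the hypotheses of Lemma 2, because $p\perp\mathcal S_k$ and $\|\mathcal A\|\le L$. In particular, $\psi(s_k)\ne0$ and $s_k\in(\tau_{k-1},\tau_k)$.

Later switches occur after $\tau_k$ and do not affect $\zeta_k$. By (9), the initial state and the earlier switches contribute at most $\beta$ in modulus to $p^\top\zeta_k$. Hence (13) gives

$$
|p^\top\zeta_k|\ge\tfrac12\alpha|\psi(s_k)|-\beta>0.
$$

Thus $\zeta_k\notin\mathcal S_k$ for every $k$. The vectors $\zeta_1,\dots,\zeta_N$ are linearly independent and lie in $\operatorname{im}Z(u)$, which proves (6). ∎

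Unlike Procedure 1, Procedure 2 may produce large inputs.

### 5.3 Randomized design without measurements

Let $\bar u$ be any nominal input. Let $v_1,\dots,v_r\in\mathbb R^m$ and $\sigma_1,\dots,\sigma_r\in\mathbb R$ be independent random variables, each with a density. The densities of the $v_k$ may be supported in an arbitrarily small ball. For a family of scalar waveforms $b_\sigma$, define

$$
u_k:=\bar u+\sum_{j=1}^kv_jb_{\sigma_j}. \tag{18}
$$

**Theorem 3.** *Suppose that one of the following holds:*

*(a) the integrable filters are piecewise analytic, $b_\sigma=\mathbf 1_\sigma$, and each $\sigma_k$ takes values in $I_k$;*

*(b) the filters are integrable and $b_\sigma(t)=\sin(\sigma t)$.*

*Then, for each fixed $(A,B,x_0)$, with probability one $\operatorname{rank}Z_k(u_k)=\rho_k$ for all $k\le r$. In particular, if $(A,B)$ is controllable and $r\ge n+m$, then $u_{n+m}$ achieves (6) with probability one.*

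*Proof.* Let $p\notin\mathcal U$, let $c\in\mathbb R^k$ have $c_k=1$, and put $h:=\sum_jc_jh_j$. Define a row vector $a(\sigma)$ by $a(\sigma)v=p^\top\Phi_k(vb_\sigma)c$. We claim that $a$ has at most countably many zeros in $I_k$ in case (a), and in $\mathbb R$ in case (b).

In case (a), equation (11) gives

$$
a(\sigma)=\phi_{p,h}(\sigma)=\Big(\int_\sigma^{\mathcal T}h(t)p^\top e^{\mathcal At}dt\Big)e^{-\mathcal A\sigma}E,
$$

which is analytic on $I_k$. By (2), the right endpoint of $I_k$ is $\tau(h)$. Lemma 2 shows that $a$ is not identically zero on $I_k$, and the claim follows.

In case (b), we have $\sin(\sigma t)=\int_0^{\mathcal T}\sigma\cos(\sigma s)\mathbf 1_s(t)\,ds$. Linearity and Fubini's theorem give

$$
a(\sigma)=\sigma\int_0^{\mathcal T}\cos(\sigma s)\,\phi_{p,h}(s)\,ds.
$$

The integral is an entire function of $\sigma$. It is half the Fourier transform of the even extension of $\phi_{p,h}$, taken to be zero outside $[-\mathcal T,\mathcal T]$. Since $\phi_{p,h}$ is continuous, and nonzero by Lemma 2, this transform is not identically zero. The claim follows again.

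We proceed by induction on $k$. Fix values of the variables with indices below $k$ for which $\operatorname{rank}Z_{k-1}(u_{k-1})=\rho_{k-1}$. For all but countably many admissible $\sigma$, there exists $v$ with

$$
\operatorname{rank}Z_k(u_{k-1}+vb_\sigma)=\rho_k. \tag{19}
$$

Indeed, if there is no defect pair, then $v=0$ works by Lemma 3(a). Otherwise, apply the claim to one defect pair and use Lemma 3(b).

For each such $\sigma$, some minor of order $\rho_k$ of the matrix in (19) is a nonzero polynomial in $v$. Hence (19) holds for Lebesgue-almost every $v$. The matrix depends continuously on all the random variables, so the event in question is measurable. Independence and Fubini's theorem complete the induction. The last assertion follows from Proposition 2. ∎

Passing from one nonzero value of an analytic minor to almost all values is a familiar step in identification [15,18]. The contribution of Lemmas 1–3 is that such a value exists within the family (18). In case (b), the distribution of $u_{n+m}$ can be chosen without knowing the filters.

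The result extends to an output $y=Cx+Du$ and the modulating functions of [10]. Let $J\ge1$. For $0\le i\le J$ and a signal $w$, define the derivative-free data

$$
w^{[i]}:=(-1)^i\int_0^{\mathcal T}w(t)\,[g_1^{(i)}(t)\ \cdots\ g_M^{(i)}(t)]\,dt.
$$

Let $\mathcal J$ be the space of all values $\operatorname{col}(u,\dots,u^{(J)},y,\dots,y^{(J)})(0)$ taken by smooth trajectories of the system, with arbitrary initial state.

**Corollary 1.** *Let $(A,B)$ be controllable and $M=n+m(J+1)$. Let $g_1,\dots,g_M\in C^J[0,\mathcal T]$ be linearly independent, with derivatives of orders $0,\dots,J-1$ vanishing at both endpoints. Apply the input $u_M$ of Theorem 3(b). Then, for each $x_0$, with probability one*

$$
\operatorname{im}\operatorname{col}(u^{[0]},\dots,u^{[J]},y^{[0]},\dots,y^{[J]})=\mathcal J. \tag{20}
$$

*If $(C,A)$ is observable and $J\ge n-1$, no smaller number of filters can achieve (20).*

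*Proof.* Place $J$ integrators in front of each input of (4). The extended system is controllable and has $n+mJ$ states and $m$ inputs. Filter it with the functions $(-1)^Jg_\ell^{(J)}$, which are linearly independent by the boundary conditions.

From rest, its state consists of the $J$-fold integral of the zero-state response of (4), and the $J$-fold, …, $1$-fold integrals of $u$. Integration by parts shows that its filtered data matrix equals

$$
W:=\operatorname{col}(x^{[0]},u^{[0]},\dots,u^{[J]})
$$

up to an additive matrix that depends on $x_0$ but not on $u$. The proofs of Lemma 3, Proposition 2 and Theorem 3 are unchanged when a constant matrix is added to the data, since (10) is preserved. Hence $W$ is almost surely nonsingular.

Integration by parts also gives $x^{[i+1]}=Ax^{[i]}+Bu^{[i]}$ for $i<J$, and we have $y^{[i]}=Cx^{[i]}+Du^{[i]}$ for $i\le J$. These are the relations satisfied by ordinary derivatives. The matrix in (20) therefore equals $\Lambda W$, where $\Lambda$ maps $\operatorname{col}(x,u,\dots,u^{(J)})(0)$ to the corresponding element of $\mathcal J$. Since $\operatorname{im}\Lambda=\mathcal J$, equation (20) follows. Under the final hypotheses $\Lambda$ is injective, so $\dim\mathcal J=M$. ∎

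### 5.4 Sharpness

The number of switches in Theorems 1, 2 and 3(a) cannot be lowered in general. Also, with the minimum number of filters, one cannot dispense with both feedback and randomization. The second fact is in the spirit of the discrete-time converse in [5].

**Proposition 3.**

*(a) For every $(A,B)$, there are $n+m$ piecewise polynomial filters with distinct end times such that (6) fails for every $x_0$ and every piecewise constant input with fewer than $n+m$ switches.*

*(b) Let $r=n+m$. For every fixed input, (6) fails for some $x_0$ and some controllable $(A,B)$ with distinct negative real eigenvalues.*

*Proof.* (a) Put $T:=\mathcal T/N$ and $\chi(t):=t^N(T-t)^N$. Let $\pi_{\mathcal A}$ be the characteristic polynomial of $\mathcal A$, and define $g:=\pi_{\mathcal A}(-\tfrac d{dt})\chi$. The derivatives of $\chi$ of order below $N$ vanish at $0$ and $T$. Thus $g\ne0$, since otherwise $\chi$ would solve a homogeneous linear differential equation of order $N$ with zero initial data. Integration by parts and the Cayley–Hamilton theorem give

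$$
\int_0^Tg(t)e^{\mathcal At}dt=\pi_{\mathcal A}(\mathcal A)\int_0^T\chi(t)e^{\mathcal At}dt=0.
$$

Take as filters the shifts of $g$ to the $N$ windows. An input with fewer than $N$ switches is constant on some window. There $\dot z=\mathcal Az$, so the corresponding column of the square matrix $Z(u)$ is zero.

(b) Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let all entries of $B$ equal $1$. Fix distinct negative $\lambda_2,\dots,\lambda_n$ and the last $n-1$ entries of $x_0$. This fixes the last $N-1$ rows of $Z_N(u)$. Choose $c\ne0$ annihilated by these rows, and put $h:=\sum_jc_jh_j\ne0$.

The entire function $\lambda\mapsto\int_0^{\mathcal T}h(t)e^{\lambda t}dt$ is not identically zero. Choose $\lambda_1<0$, different from $\lambda_2,\dots,\lambda_n$, at which it does not vanish. Then $(A,B)$ is controllable. The first entry of $Z_N(u)c$ is an affine function of the first entry of $x_0$, with this nonzero value as its slope. Some $x_0$ therefore gives $Z_N(u)c=0$. ∎

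## 6 Example

We return to the system and filters of Proposition 1, for which every input on the grid gives rank at most one. Move the switches into the windows by taking

$$
u=\mathbf 1_{T/8}+\mathbf 1_{15T/8}.
$$

A unit step at time $s$ adds $-e^{i\omega(t-s)}$ to $\eta=x_1-u-ix_2$ for $t\ge s$. Since $\hat g(i\omega)=0$, neither the initial state nor a switch in an earlier window contributes to $\eta^{\rm f}_\ell$. Put

$$
\gamma:=\int_0^{T/8}g(t)e^{i\omega(T/8-t)}dt.
$$

Using $\hat g(i\omega)=0$ in the first window and $g(T-t)=g(t)$ in the second, we find

$$
\eta^{\rm f}_1=\bar\gamma,\qquad\eta^{\rm f}_2=-\gamma,\qquad\eta^{\rm f}_3=0,\qquad u^{\rm f}_3=\frac{T^5}{15}.
$$

The map $(x_1,x_2,u)\mapsto(\operatorname{Re}\eta,\operatorname{Im}\eta,u)$ has determinant $-1$. Hence

$$
|\det Z(u)|=\frac{2T^5}{15}\,|\operatorname{Re}\gamma\;\operatorname{Im}\gamma|.
$$

Because $0<\omega T/8<\pi/2$, both $\operatorname{Re}\gamma$ and $\operatorname{Im}\gamma$ are positive. Thus (6) holds for every $x_0$, with the same three filters and the same horizon.

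## 7 Conclusion

For controllable systems and noise-free data, any $n+m$ linearly independent filters admit an informative experiment. An online design that observes the state on an initial interval finds one with at most $n+m$ switches, and some filters need that many. The filtered data alone can guide the design when the end times are distinct and bounds on the system and initial state are known. Without any feedback, $n+m$ random sinusoids succeed almost surely, as do $n+m$ random steps for piecewise analytic filters.

We have not bounded the conditioning of the data matrix or the time between switches. Such bounds would be needed to treat noise and actuator limits.
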